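# Iterative weighted thresholding with varying parameters: convergence, path length and homotopy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative weighted thresholding method of Zhu, Huang, Chen and Peng seeks a sparse solution of $Ax=b$ using a penalty parameter $\mu$, a cutoff $\varepsilon$ and a step size $1/L$. Their convergence theorem requires $\mu$ and $\varepsilon$ to be fixed. We prove that, for every $A$ and $L>\|A\|^2$, the iterates converge whenever $\mu_k\to\mu\in(0,\infty]$ and $\varepsilon_k\to\varepsilon\in[0,\infty)$. No monotonicity, summability or boundedness assumption is needed. If $\mu=\infty$ or $\varepsilon=0$, then $L>\|A\|^2/2$ suffices. Both conditions on $L$ are sharp. For $L>\|A\|^2$, nondecreasing $\mu_k$ and nonincreasing $\varepsilon_k$, the trajectory has length at most $C(\|x^0\|+\|b\|)$, where $C$ depends only on $A$ and $L$. For $L>\|A\|^2$, a fixed cutoff and a small enough inner tolerance, the homotopy method converges R-linearly in the total number of iterations. We do not claim that the limit is a sparsest solution.

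**Keywords:** Sparse optimization, weighted thresholding, capped $l_1$ penalty, homotopy method.

**AMS subject classifications.** 15A29, 65K05, 90C26

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the basic problem of compressed sensing is

$$\min_x \|x\|_0\quad s.t.\quad Ax=b,\tag{1}$$

where $\|x\|_0$ counts the nonzero components of $x$. Zhu, Huang, Chen and Peng [21] showed that, for small $\varepsilon>0$, problem (1) is equivalent to

$$\min_{x,w}\ \Psi_\varepsilon(x,w)=\sum_{i=1}^n w_i(|x_i|-\varepsilon)\quad s.t.\quad Ax=b,\ w\in\{0,1\}^n.\tag{2}$$

With $f(x)=\frac12\|Ax-b\|^2$, the associated penalty problem is

$$\min_{x,w}\ \mu f(x)+\Psi_\varepsilon(x,w)\quad s.t.\quad w\in\{0,1\}^n.\tag{3}$$

We study their iterative weighted thresholding (IWT) method with parameters $\mu_k,\varepsilon_k>0$ that may change at every step:

$$y^k=x^k-\tfrac1L\nabla f(x^k),\qquad (x^{k+1},w^{k+1})\in\arg\min_{x,\ w\in\{0,1\}^n}\ \tfrac{\mu_kL}{2}\|x-y^k\|^2+\Psi_{\varepsilon_k}(x,w).\tag{4}$$

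### 1.1 Previous work

Let $L_f=\|A\|^2$. Earlier results related to (4) fall into three groups.

(i) *Fixed parameters.* The main theorem of [21] (Theorems 2.2–2.5 there) assumes constant $\mu$ and $\varepsilon$, $L>L_f$ and full row rank. It shows that the iterates converge, with rate $O(1/l)$ for the objective after an unspecified number of steps. Eliminating $w$ turns (4) into the proximal gradient method for the capped $l_1$ penalty [20]. For bounded sequences, Kurdyka–Łojasiewicz theory therefore gives finite length [1] and an eventual linear rate [15].

(ii) *Varying parameters, convex problems.* Continuation is a standard device in $l_1$ minimization [10]. Fest et al. [9] proved convergence when the regularization parameters satisfy $\sum_k|\lambda_k-\lambda|<\infty$ with $\lambda>0$. Unbounded penalty parameters were treated in [2], also under summability conditions. Xiao and Zhang [18] obtained a geometric rate for the $l_1$ homotopy under a restricted eigenvalue condition.

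(iii) *Varying parameters, nonconvex problems.* For the homotopy version of IWT, [21, Theorem 3.1] proves convergence of the objective values, under a condition on the growth of $\mu_k$ that involves the iterates. Homotopy methods for hard thresholding were studied in [8], and in [12] under a coherence condition. Xu, Li and Pong [19] analyze a single-loop quadratic penalty method under a constraint qualification and level boundedness. The latter fails for (3) when $\ker A\neq\{0\}$. As $\mu_k\to\infty$, iteration (4) behaves like a perturbed subgradient method with steps proportional to $1/\mu_k$. For semialgebraic functions, bounded subgradient sequences converge when the steps are decreasing and of order $1/k$ [14]; see also [6].

### 1.2 Our contribution

First, Theorem 2.1 extends the convergence theorem of [21] to all schedules with $\mu_k\to\mu\in(0,\infty]$ and $\varepsilon_k\to\varepsilon\in[0,\infty)$. The parameters may oscillate and may converge arbitrarily slowly. When $\mu=\infty$ or $\varepsilon=0$, the admissible range of step sizes doubles. The proof for this case also covers every nondecreasing concave Lipschitz penalty with a vanishing regularization parameter.

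Second, for $L>L_f$, Theorem 2.2 bounds the length of the trajectory in terms of the initial data and the total variation of the thresholds. For fixed parameters it gives an iteration count that holds from the first step and is logarithmic in the accuracy.

Third, for $L>L_f$ and fixed $\varepsilon$, Theorem 3.1 proves that the homotopy method of [21] converges for every growth factor. The convergence is R-linear if the inner tolerance is small enough. Theorem 3.2 shows that the weights are eventually constant if the penalty grows slowly.

None of these results needs an isometry, rank or nondegeneracy assumption. The constants involve Hoffman bounds and may be very large.

Section 2 analyzes iteration (4), and Section 3 treats the homotopy method. Section 4 gives examples on sharpness, and Section 5 concludes.

### 1.3 Notations and assumption

We write $\|\cdot\|$ for the Euclidean or spectral norm, $S(x)$ for the support of $x$, and $w\circ x$ for the componentwise product. Let $\mathcal R$ be the range of $A^T$, and $P$ the orthogonal projector onto $\ker A$. We assume that $A\ne0$ and that $Ax=b$ is solvable. If it is not solvable, one may replace $b$ by its projection onto the range of $A$ without changing the iterates. Put

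$$g_\theta(x)=\sum_i\min\{|x_i|,\theta\},\qquad G_{w,\lambda}(x)=f(x)+\lambda\|w\circ x\|_1,\qquad Q_w(x)=w\circ\partial\|x\|_1,$$

$$s_k=\|x^{k+1}-x^k\|,\qquad r_k=\|Ax^k-b\|.$$

A weight $w\in[0,1]^n$ is *$\theta$-compatible* with $x$ if $w_i=1$ when $|x_i|<\theta$ and $w_i=0$ when $|x_i|>\theta$. In that case

$$g_\theta(x)=\|w\circ x\|_1+\theta\sum_i(1-w_i).\tag{5}$$

A feasible pair $(x^*,w^*)$ of (2) or (3) is a *partial minimizer* if each variable is optimal when the other is fixed. Such pairs are called saddle points in [21]. The pair is a *local minimizer* if it is optimal among all feasible $(x,w)$ with $x$ near $x^*$. By convexity in $x$, local minimizers are partial minimizers.

The letter $C$ denotes positive constants that **depend only on $A$ and $L$** and may change from line to line. Dividing $A$ and $b$ by $\sqrt L$ and multiplying $\mu_k$ by $L$ reduces (4) to the case $L=1$. **All lemmas and proofs use this normalization.** Thus $L>L_f$ means $\|A\|<1$, and $L>L_f/2$ means $\|A\|^2<2$.

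## 2 Iterative weighted thresholding with varying parameters

### 2.1 Basic properties

Define the thresholds

$$\lambda_k=\min\Big\{\frac1{\mu_kL},\sqrt{\frac{2\varepsilon_k}{\mu_kL}}\Big\},\qquad \theta_k=\max\Big\{\varepsilon_k,\frac{\lambda_k}2\Big\}.$$

The two cases of the closed-form solution in [21, Lemma 2.1], with ties resolved as there, combine into

$$(x_i^{k+1},w_i^{k+1})=\begin{cases}(y_i^k,\ 0),&|y_i^k|\ge\theta_k+\lambda_k/2,\\ (\operatorname{sign}(y_i^k)\max\{|y_i^k|-\lambda_k,0\},\ 1),&\text{otherwise.}\end{cases}\tag{6}$$

Every pair with $\theta\ge\lambda/2>0$ arises in this way, from $\mu=1/(\lambda L)$ and $\varepsilon=\theta$.

Let $T_{w,\lambda}(x)$ be obtained by soft thresholding the $i$-th component of $x-\nabla f(x)$ at level $\lambda w_i$. This is the proximal gradient map of the convex function $G_{w,\lambda}$, and its fixed points are the minimizers of $G_{w,\lambda}$. For $\|A\|^2<2$ it is nonexpansive in $x$ and $\sqrt n$-Lipschitz in $\lambda$. By (6), $x^{k+1}=T_{w^{k+1},\lambda_k}(x^k)$.

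**Lemma 2.1.** *Let $\|A\|^2<2$ and $\sigma=(1-\|A\|^2)/2$.*

*i) If $w_i^{k+1}=0$, then $|x_i^{k+1}|\ge\theta_k+\lambda_k/2$. Otherwise $|x_i^{k+1}|\le\theta_k-\lambda_k/2$. Hence, for $k\geq1$,*

$$w^{k+1}\ne w^k\ \Longrightarrow\ s_k\ge\tfrac12(\lambda_k+\lambda_{k-1})-|\theta_k-\theta_{k-1}|.\tag{7}$$

*ii) If $x'=T_{w,\lambda}(x)$, then $\partial G_{w,\lambda}(x')$ contains a vector of norm at most $\|x'-x\|$.*

*iii) $x^{k+1}$ minimizes $\frac12\|x-y^k\|^2+\lambda_kg_{\theta_k}(x)$, and*

$$f(x^{k+1})+\lambda_kg_{\theta_k}(x^{k+1})\le f(x^k)+\lambda_kg_{\theta_k}(x^k)-\sigma s_k^2.\tag{8}$$

*Proof.* Statement i) follows from (6). For ii), the optimality condition defining $x'$ gives $(I-A^TA)(x-x')\in\partial G_{w,\lambda}(x')$.

For iii), the parameters $(1/\lambda_k,\theta_k)$ in (4) also produce (6), and $\min_w\Psi_\theta(x,w)=g_\theta(x)-n\theta$. Comparing the minimizer with $x^k$ and expanding the quadratic $f$ gives (8). □

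Next we show that the iterates are bounded for all parameters. The lemma is a quantitative form of Meshulam's theorem on products of projections [17] (see also [3]). We include a proof because we need the dependence on $x^0$ and $b$.

**Lemma 2.2.** *Let $\|A\|^2<2$ and $x^{k+1}=D_k(x^k-\nabla f(x^k))$, where each $D_k$ is diagonal with entries in $[0,1]$. Then $\|x^k\|\le\|x^0\|+C\|b\|$ for all $k$. In particular, this holds for (6).*

*Proof.* Let $B_0(x)=x-\nabla f(x)$, and let $B_i$ set the $i$-th component to zero for $1\le i\le n$. Each $D_k$ is a convex combination of products of $B_1,\dots,B_n$. Hence $x^k$ is a convex combination of points $B(x^0)$, where $B$ is a product of the maps $B_j$.

The linear part $W_j$ of $B_j$ satisfies $\|W_jx\|\le\|x\|$, with equality only if $W_jx=x$. It therefore suffices to prove $\|B(0)\|\le C\|b\|$.

For $J\subseteq\{0,\dots,n\}$, let $V_J=\bigcap_{j\in J}\ker(I-W_j)$. Each $B_j$ with $j\in J$ maps $V_J^\perp$ into itself. We prove the following claim by induction on $|J|$: there is $\beta_J<1$ such that every product $B$ using exactly the indices in $J$ has $\|B(0)\|\le C\|b\|$, and its linear part has norm at most $\beta_J$ on $V_J^\perp$. The case $J=\emptyset$ is trivial.

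Read the factors in the order in which they are applied. Cut them into successive shortest blocks containing all indices of $J$, followed by a remainder that misses an index. Each block has the form $B_jB'$, where $B'$ uses exactly $J'=J\setminus\{j\}$. By induction, the linear part $Z$ of $B'$ is the identity on $V_{J'}$ and maps $V_{J'}^\perp$ into itself with norm at most $\beta_{J'}$.

The linear maps $Z$ with these two properties form a compact set. For such a $Z$ and a unit vector $x\in V_J^\perp$, the equality $\|W_jZx\|=1$ would force $x\in V_{J'}$ and then $x\in V_J$, which is impossible. Compactness gives a bound $\beta_J<1$ common to all blocks.

By induction, each block and the remainder send $0$ to a point of norm at most $C\|b\|$. Hence $\|B(0)\|\le C\|b\|\,(1+\sum_{l\ge0}\beta_J^l)$, which proves the claim. □

We also need three convergence criteria. The first is the level-crossing argument of stochastic approximation [4, 7].

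**Lemma 2.3.** *Let $\{a_k\}$ be a bounded real sequence, and let $\mathcal V\subset\mathbb R$ be finite.*

*i) Suppose $\limsup_k(a_{k+1}-a_k)\le0$. Suppose also that whenever $a_{k_j}\to a\notin\mathcal V$, there are, along a further subsequence, indices $l_j>k_j$ with*

$$\limsup_j\max_{k_j\le k\le l_j}a_k\le a,\qquad \limsup_j a_{l_j}<a.\tag{9}$$

*Then $\{a_k\}$ converges.*

*ii) Suppose $a_{k+1}\le a_k-u_k+o(1)$ with $u_k\ge0$. Suppose also that every subsequence along which $u_k\to0$ has a further subsequence along which $a_k$ tends to a point of $\mathcal V$. Then $u_k\to0$.*

*iii) Let $z$ be an accumulation point of a sequence $\{x^k\}$ with $x^{k+1}-x^k\to0$. Let $Y$ be a subspace and $h>0$. Suppose that every accumulation point within distance $h$ of $z$ lies in $z+Y$. Suppose also that $x^{k+1}-x^k\perp Y$ for all large $k$ with $\|x^{k+1}-z\|\le h$. Then $x^k\to z$.*

*Proof.* i) If not, choose $\liminf a_k<a<a'<\limsup a_k$ with $a\notin\mathcal V$. There are $k_j\to\infty$ and $k_j'>k_j$ such that $a_{k_j}\le a$, $a_k>a$ for $k_j<k\le k_j'$, and $a_{k_j'}>a'$. Then $a_{k_j}\to a$. For large $j$, the first inequality in (9) gives $l_j<k_j'$. Thus $a_{l_j}>a$, contrary to the second.

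ii) If $a_{k_j}\to a\notin\mathcal V$, then $\liminf u_{k_j}>0$. So i) applies with $l_j=k_j+1$. Hence $\{a_k\}$ converges, and $u_k\to0$.

iii) If not, choose $h'\in(0,h)$ with $\|x^k-z\|>h'$ infinitely often. Take $x^{k_j}\to z$, and let $l_j$ be the first index after $k_j$ with $\|x^{l_j}-z\|>h'$. For large $j$, the points $x^{k_j},\dots,x^{l_j}$ are within distance $h$ of $z$, so $x^{l_j}-x^{k_j}\perp Y$. An accumulation point $z'$ of $\{x^{l_j}\}$ then satisfies $\|z'-z\|=h'$ and $z'-z\in Y\cap Y^\perp$, a contradiction. □

We can now state the main theorem.

**Theorem 2.1.** *Let $(x^k,w^k)$ be generated by (6) from any $x^0$. Suppose $\mu_k\to\mu\in(0,\infty]$ and $\varepsilon_k\to\varepsilon\in[0,\infty)$.*

*i) If $\mu<\infty$, $\varepsilon>0$ and $L>L_f$, then $w^k$ is eventually constant, and $(x^k,w^k)$ converges to a local minimizer of (3).*

*ii) If $\mu=\infty$ or $\varepsilon=0$, and $L>L_f/2$, then $x^k$ converges to a point $x^*$ with $Ax^*=b$.*

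*iii) In case ii), suppose also that $\varepsilon>0$ and $\sum_k1/\mu_k=\infty$. Then $x^*$ minimizes $\|w^*\circ x\|_1$ subject to $Ax=b$, for some $w^*\in[0,1]^n$ that is $\varepsilon$-compatible with $x^*$. If $|x_i^*|\ne\varepsilon$ for all $i$, then $(x^*,w^*)$ is a local minimizer of (2).*

### 2.2 Convergence of IWT when $\lambda_k\to\lambda>0$

*Proof of Theorem 2.1 i).* Here $\lambda_k\to\lambda>0$ and $\theta_k\to\theta=\max\{\varepsilon,\lambda/2\}$. Put $F=f+\lambda g_\theta$. By Lemma 2.2 and (8),

$$F(x^{k+1})\le F(x^k)-\sigma s_k^2+o(1).$$

Suppose $s_k\to0$ along a subsequence. Refine it so that $x^k\to z$ and $w^{k+1}=w$. Then $z=T_{w,\lambda}(z)$, so $z$ minimizes $G_{w,\lambda}$. By Lemma 2.1 i) and (5),

$$F(z)=\min G_{w,\lambda}+\lambda\theta\sum_i(1-w_i).$$

There are at most $2^n$ such values, so Lemma 2.3 ii) gives $s_k\to0$ along the whole sequence. By (7), $w^k$ equals some $w^*$ for all large $k$. Every accumulation point thus minimizes $G_{w^*,\lambda}$. Since $f$ is strictly convex as a function of $Ax$, all accumulation points have the same image under $A$.

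Choose an accumulation point $z$ with $|S(z)|$ maximal. Let $Y=\{d\in\ker A:S(d)\subseteq S(z)\}$, and take $h>0$ smaller than every nonzero $|z_i|$. Accumulation points within distance $h$ of $z$ have support $S(z)$, so they lie in $z+Y$. If $k$ is large, $\|x^{k+1}-z\|\le h$ and $d\in Y$, then

$$\langle d,x^{k+1}-x^k\rangle=-\lambda_k\sum_{i\in S(z)}w_i^*\operatorname{sign}(z_i)d_i=0.$$

The last equality holds because $z$ minimizes $G_{w^*,\lambda}$. By Lemma 2.3 iii), $x^k\to z$.

By Lemma 2.1 i), $|z_i|>\varepsilon$ if $w_i^*=0$, and $|z_i|\le\max\{\varepsilon-\lambda/2,0\}<\varepsilon$ if $w_i^*=1$. So $w^*$ is the optimal weight in (3) for all $x$ near $z$.

It remains to show that $z$ minimizes $G_{w^*,1/\mu}$. This is already known if $\lambda=1/\mu$. If $\lambda<1/\mu$, then $\theta=\lambda/2$ and $w^*\circ z=0$. Hence

$$G_{w^*,1/\mu}(z)=G_{w^*,\lambda}(z)\le G_{w^*,\lambda}(x)\le G_{w^*,1/\mu}(x)\quad\text{for all }x.\qquad\square$$

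### 2.3 Convergence of IWT when $\lambda_k\to0$

In this case the gap in (7) vanishes, and (8) gives no descent when $L\le L_f$. We work instead with the slow motion along $\ker A$. The argument uses only concavity of the penalty, so we give it in that generality.

Let $p:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and $1$-Lipschitz. In this subsection, $\lambda_k>0$ and $\theta_k\in(0,\infty]$ are arbitrary sequences with $\lambda_k\to0$ and $\theta_k\to\theta\in[0,\infty]$. Put

$$p_k(t)=p(\min\{t,\theta_k\}),\qquad q(t)=p(\min\{t,\theta\}),\qquad g(x)=\sum_iq(|x_i|).$$

Let $V(z)$ be the set of $v\in[-1,1]^n$ such that, for each $i\in S(z)$, the number $v_i\operatorname{sign}(z_i)$ is a supergradient of $q$ at $|z_i|$. This set is convex and compact. Call $z$ *stationary* if $Az=b$ and $V(z)\cap\mathcal R\ne\emptyset$.

**Proposition 2.1.** *Let $L>L_f/2$, and let $x^{k+1}$ be any minimizer of $\frac12\|x-y^k\|^2+\lambda_k\sum_ip_k(|x_i|)$. Then $x^k$ converges to a solution of $Ax=b$. If $\sum_k\lambda_k=\infty$, the limit is stationary.*

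*Proof.* The one-sided optimality conditions give $x^{k+1}=y^k-\lambda_kv^{k+1}$ with $v^{k+1}\in[-1,1]^n$. When $x_i^{k+1}\ne0$, the number $v_i^{k+1}\operatorname{sign}(x_i^{k+1})$ is a supergradient of $p_k$ at $|x_i^{k+1}|$, and so is nonnegative. Hence Lemma 2.2 applies, and $\{x^k\}$ is bounded.

Let $\kappa<1$ be the norm of $I-AA^T$ on the range of $A$. Then

$$r_{k+1}\le\kappa r_k+\sqrt{2n}\,\lambda_k,\qquad Px^{k+1}=Px^k-\lambda_kPv^{k+1}.\tag{10}$$

Thus $r_k\to0$ and $s_k\to0$, and $(I-P)x^k$ tends to the least-norm solution $\bar x$ of $Ax=b$. If $\sum\lambda_k<\infty$, then $Px^k$ also converges and we are done. Assume from now on that $\sum\lambda_k=\infty$.

*Step 1: stationary values.* Let $z,z'$ be stationary with the same sign vector, and take $v\in V(z)\cap\mathcal R$. Then

$$q(|z_i'|)\le q(|z_i|)+v_i(z_i'-z_i)\quad\text{for all }i.$$

Summing gives $g(z')\le g(z)$, and by symmetry equality holds. So $g$ takes finitely many values at stationary points. Moreover, each of the displayed inequalities is an equality, so $q$ is affine between $|z_i|$ and $|z_i'|$.

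*Step 2: all accumulation points are stationary.* We use the differential inclusion method of [4, 7]. Put $t_k=\sum_{i<k}\lambda_i$, and let $\xi$ be the piecewise linear curve with $\xi(t_k)=\bar x+Px^k$. It is $\sqrt n$-Lipschitz, and $x^k-\xi(t_k)\to0$. Let $x^{k_j}\to z$. Along a subsequence, $\xi(t_{k_j}+\cdot)$ converges uniformly on $[0,1]$ to a Lipschitz curve $\zeta$ with $\zeta(0)=z$.

Since $p_k\to q$ locally uniformly, supergradient inequalities pass to the limit. Hence, given $t\in(0,1)$ and $\eta>0$, we have $\operatorname{dist}(v^k,V(\zeta(t)))\le\eta$ whenever $k$ is large and $x^k$ is close enough to $\zeta(t)$. By (10) and convexity, the difference quotients of $\zeta$ over short intervals starting at $t$ are within distance $\eta$ of $-PV(\zeta(t))$. So for almost every $t$ there is $v\in V(\zeta(t))$ with $\dot\zeta(t)=-Pv$.

We claim that $\frac d{dt}q(|\zeta_i(t)|)=v_i\dot\zeta_i(t)$ for almost every $t$. If $\zeta_i(t)\ne0$, the function $u\mapsto q(|\zeta_i(u)|)-v_i\zeta_i(u)$ has a local maximum at $t$. This proves the claim wherever both derivatives exist. At almost every $t$ with $\zeta_i(t)=0$, both derivatives vanish. Consequently,

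$$\frac d{dt}g(\zeta(t))=\langle v,\dot\zeta(t)\rangle=-\|\dot\zeta(t)\|^2\quad\text{for almost every }t.$$

If $z$ is not stationary, then $0\notin PV(z)$, so $\zeta$ is not constant and $g(\zeta(1))<g(z)$. Let $l_j$ be the last index with $t_{l_j}\le t_{k_j}+1$. Then (9) holds for $a_k=g(x^k)$ and $a=g(z)$.

By Step 1 and Lemma 2.3 i), $g(x^k)$ converges. This makes (9) impossible, so every accumulation point is stationary.

*Step 3: there is only one accumulation point.* Let $U$ be the open set of all $t\in(0,\infty)\setminus\{\theta\}$ near which $q$ is affine, and let $I(z)=\{i:|z_i|\in U\}$. Choose an accumulation point $z$ maximizing $|S(z)|+|I(z)|$, and put $Y=\{d\in\ker A:S(d)\subseteq I(z)\}$. Take $h>0$ so small that:

- $h<|z_i|$ for $i\in S(z)$;
- $[\,|z_i|-h,|z_i|+h\,]\subset U$ for $i\in I(z)$;
- if $i\in S(z)$, $0<\big|t-|z_i|\big|\le h$ and $q$ is affine between $|z_i|$ and $t$, then $t\in U$.

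The last requirement can be met. Indeed, if $q$ is affine on an interval with endpoint $|z_i|$, then $U$ contains an open interval on the same side with that endpoint.

Let $z'$ be an accumulation point within distance $h$ of $z$. Then $S(z')\supseteq S(z)$ and $I(z')\supseteq I(z)$. By maximality both inclusions are equalities, so $z$ and $z'$ have the same signs. By Steps 1 and 2 and the last requirement on $h$, $z_i'\ne z_i$ implies $i\in I(z')=I(z)$. Thus $z'\in z+Y$.

Finally, take $v\in V(z)\cap\mathcal R$. The intervals in the second requirement avoid $\theta$. For large $k$, the functions $p_k$ and $q$ are therefore affine with the same slope near each of them. If also $\|x^{k+1}-z\|\le h$, then $v^{k+1}$ agrees with $v$ on $I(z)$. Hence $\langle d,x^{k+1}-x^k\rangle=-\lambda_k\langle d,v\rangle=0$ for $d\in Y$. Lemma 2.3 iii) gives $x^k\to z$. □

*Proof of Theorem 2.1 ii) and iii).* Here $\lambda_k\to0$ and $\theta_k\to\varepsilon$. By Lemma 2.1 iii), Proposition 2.1 applies with $p(t)=t$. This proves ii).

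In iii), $\lambda_k=1/\mu_k$ for large $k$, so there is $v\in V(x^*)\cap\mathcal R$. Set $w_i^*=|v_i|$ on $S(x^*)$ and $w_i^*=1$ elsewhere. Then $w^*$ is $\varepsilon$-compatible with $x^*$, and $v\in Q_{w^*}(x^*)\cap\mathcal R$ is the required optimality condition. If no $|x_i^*|$ equals $\varepsilon$, then $w^*$ is binary and is the optimal weight for all $x$ near $x^*$. □

**Remark.** With $\theta_k=\infty$ and after rescaling, Proposition 2.1 covers continuation for the $l_1$, SCAD, MCP and $\log(1+t/\delta)$ penalties.

### 2.4 Length of the trajectory and iteration complexity

We return to iteration (6). The next lemma is an error bound in the spirit of Luo and Tseng [16] and Bolte et al. [5]. Its constants do not depend on $b$, $w$ or $\lambda$, which is what allows the parameters to vary.

**Lemma 2.4.** *Let $\|A\|<1$. There are $c\in(0,\frac12]$, $C_1>0$ and an integer $N\geq1$, depending only on $A$, such that $C_1c^2<\sigma$ and the following hold for all $\lambda>0$ and $w\in\{0,1\}^n$.*

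*i) If $\partial G_{w,\lambda}(x)$ contains a vector of norm $\delta\le c\lambda$, then $Q_w(x)\cap\mathcal R\ne\emptyset$ and $G_{w,\lambda}(x)-\inf G_{w,\lambda}\le C_1\delta^2$.*

*ii) If $T=T_{w,\lambda}$ and $\|Tx-x\|\le c\lambda$, then $\|T^{N+1}x-T^Nx\|\le\frac12\|Tx-x\|$.*

*Proof.* i) The sets $Q_w(x)$ form a finite family of compact boxes. Choose $c\le\frac12$ smaller than the distance from $\mathcal R$ to each box that misses $\mathcal R$. For the other boxes $Q$, Hoffman's bound [11] gives

$$\operatorname{dist}(v,Q\cap\mathcal R)\le C\operatorname{dist}(v,\mathcal R)\quad\text{for all }v\in Q.$$

Let $v\in Q_w(x)$ satisfy $\|\nabla f(x)+\lambda v\|=\delta$. Since $\nabla f(x)\in\mathcal R$, we have $\operatorname{dist}(v,\mathcal R)\le\delta/\lambda\le c$. So there is $v'\in Q_w(x)\cap\mathcal R$ with $\|v-v'\|\le C\delta/\lambda$. Thus $\nabla f(x)+\lambda v'=A^Tu$ for some $u$ with $\|u\|\le C\delta$. For every $z$,

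$$G_{w,\lambda}(z)-G_{w,\lambda}(x)\ge\langle u,A(z-x)\rangle+\tfrac12\|A(z-x)\|^2\ge-\tfrac12\|u\|^2.$$

This gives $C_1$. We then decrease $c$ so that $C_1c^2<\sigma$.

ii) Let $d_j=\|T^{j+1}x-T^jx\|$, which is nonincreasing in $j$. As in (8), the step from $T^jx$ lowers $G_{w,\lambda}$ by at least $\sigma d_j^2$. By Lemma 2.1 ii), statement i) applies at $Tx$. Hence

$$\sigma Nd_N^2\le\sigma\sum_{j=1}^Nd_j^2\le C_1d_0^2.$$

Take $N\ge4C_1/\sigma$. □

Call step $k$ *short* if $s_k\le c\lambda_k$, and *long* otherwise. Put $\Delta_k=|\lambda_{k+1}-\lambda_k|+|\theta_{k+1}-\theta_k|$ and $[t]_+=\max\{t,0\}$.

**Theorem 2.2.** *Let $L>L_f$, and let $x^k$ be generated by (6).*

*i) For arbitrary positive $\mu_k,\varepsilon_k$ and every $K\ge1$,*

$$\sum_{k<K}\|x^{k+1}-x^k\|\le C\Big([g_{\theta_0}(x^0)-g_{\theta_K}(x^K)]_++r_0+s_0+\sum_{k<K}\Delta_k\Big).\tag{11}$$

*ii) If $\mu_k$ is nondecreasing and $\varepsilon_k$ is nonincreasing, then*

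$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C(\|x^0\|+\|b\|).$$

*iii) Let $\mu_k=\mu$ and $\varepsilon_k=\varepsilon$ be constant, and write $\lambda_k=\lambda$. For every $\delta\in(0,1)$, the number of $k$ with $\|x^{k+1}-x^k\|>\delta\lambda$ is at most*

$$C\Big(1+\mu\varepsilon+\log\big(1+\frac{r_0}\lambda\big)+\log\frac1\delta\Big).\tag{12}$$

*Moreover, $x^k$ converges R-linearly, with a ratio depending only on $A$ and $L$.*

*Proof.* i) Let $\Gamma$ be the expression in parentheses in (11). We divide the steps $k<K$ into three classes.

*Long steps.* Let $M=\sqrt{2n}/(1-\kappa)$ and $e_k=[r_k-M\lambda_k]_+$. The relations (10) hold for every schedule, since $\|x^{k+1}-y^k\|_\infty\le\lambda_k$. They give

$$e_{k+1}\le\kappa e_k+M\Delta_k,\qquad\text{and hence}\qquad\sum_{k<K}e_k\le C\Gamma.\tag{13}$$

Define

$$H(r,\lambda)=\frac{\min\{r,2M\lambda\}^2}{2\lambda},\qquad E_k=g_{\theta_k}(x^k)+H(r_k,\lambda_k).$$

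The function $H$ is $2M$-Lipschitz in $r$ and $2M^2$-Lipschitz in $\lambda$, and $0\le H(r,\lambda)\le Mr$.

If $r_k\le2M\lambda_k$, then $H(r_k,\lambda_k)=f(x^k)/\lambda_k$ and $H(r_{k+1},\lambda_k)\le f(x^{k+1})/\lambda_k$. So (8) gives $E_{k+1}\le E_k-\sigma s_k^2/\lambda_k+C\Delta_k$.

If $r_k>2M\lambda_k$, then $s_k\le r_k+\sqrt n\lambda_k\le Ce_k$. By Lipschitz continuity, $E_{k+1}\le E_k+C(e_k+\Delta_k)$.

In both cases,

$$\sigma c\,s_k\,\mathbf 1_{\{k\text{ long}\}}\le E_k-E_{k+1}+C(e_k+\Delta_k).$$

Summing over $k<K$ and using (13), we see that the long steps have total length at most $C\Gamma$.

*Short steps with $k=0$ or $w^{k+1}\ne w^k$.* For such $k\ge1$, (7) gives $s_k\ge\lambda_k-\Delta_{k-1}\ge2s_k-\Delta_{k-1}$. Thus $s_k\le\Delta_{k-1}$, and this class has total length at most $\Gamma$.

*The remaining steps.* Consider a maximal run $a\le k\le a'$ of these steps. Then $w^a=\dots=w^{a'+1}=w$, and $x^{k+1}=T_{w,\lambda_k}(x^k)$ for $a-1\le k\le a'$. By nonexpansiveness,

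$$s_k\le s_{k-1}+\sqrt n\,\Delta_{k-1}\qquad(a\le k\le a').\tag{14}$$

Let $a\le k\le a'-N$ and $T=T_{w,\lambda_k}$. For $j\le N+1$ we have $\|x^{k+j}-T^jx^k\|\le\sqrt n\sum_{i<j}|\lambda_{k+i}-\lambda_k|$. Lemma 2.4 ii) therefore yields

$$s_{k+N}\le\tfrac12s_k+C\sum_{i=k}^{k+N-1}\Delta_i.\tag{15}$$

Use (14) for the first $N$ steps of the run and (15) for the others. After summing and rearranging,

$$\sum_{k=a}^{a'}s_k\le2Ns_{a-1}+C\sum_{i=a-1}^{a'-1}\Delta_i.$$

Step $a-1$ belongs to one of the first two classes, and different runs give disjoint index ranges. Summing over the runs proves (11).

ii) Both $\lambda_k$ and $\theta_k$ are nonincreasing. Take $\Lambda>\sup_k\|y^k\|_\infty$, and replace the thresholds by $\min\{\lambda_k,\Lambda\}$ and $\min\{\theta_k,\Lambda\}$. This preserves $\theta_k\ge\lambda_k/2$ and leaves the iterates unchanged. Indeed, if $\lambda_k\ge\Lambda$, both versions of (6) return $0$. If $\lambda_k<\Lambda\le\theta_k$, both soft threshold every component at level $\lambda_k$.

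For the new thresholds, $\sum\Delta_k\le2\Lambda$. By Lemma 2.2, $\sup_k\|y^k\|_\infty$ and the other terms in (11) are at most $C(\|x^0\|+\|b\|)$. Letting $\Lambda$ decrease to the supremum proves ii).

iii) Write $\theta_k=\theta$ and $F=f+\lambda g_\theta$. By (13), $r_k\le2M\lambda$ after at most $C(1+\log(1+r_0/\lambda))$ steps. At that point $F(x^k)\le2M^2\lambda^2+n\lambda\theta$. Each long step lowers $F\geq0$ by at least $\sigma c^2\lambda^2$, and $\theta/\lambda=\max\{\mu\varepsilon,\frac12\}$. So at most $C(1+\mu\varepsilon)$ further steps are long.

For the short steps, put $m_w=\inf G_{w,\lambda}+\lambda\theta\sum_i(1-w_i)$. By (5), every iterate with weight $w$ satisfies $F\ge m_w$. Suppose step $k$ is short and $w^{k+1}=w$. Lemmas 2.1 ii) and 2.4 i) give $F(x^{k+1})<m_w+\sigma\lambda^2$. By (7) and (8), a later change of weight lowers $F$ by at least $\sigma\lambda^2$. After such a change, $w$ cannot occur again.

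Thus, from the first short step producing $w$ onward, all steps producing $w$ are consecutive applications of $T_{w,\lambda}$. Their lengths are nonincreasing and are at least halved every $N$ steps. At most $N(1+\log_2(1/\delta))$ of them exceed $\delta\lambda$. Summing over the $2^n$ weights gives (12). The last such run is infinite, which gives R-linear convergence with ratio $2^{-1/N}$. □

## 3 Homotopy method based on IWT

We recall the method HIWT of [21], here run without a final value of the penalty parameter.

> **Algorithm 1 (HIWT).** Choose $x^0$, $\varepsilon>0$, $\nu_0>0$, $\rho>1$ and a tolerance $\tau>0$. In stage $j=0,1,\dots$, repeat (6) with $\mu_k=\nu_j:=\nu_0\rho^j$ and $\varepsilon_k=\varepsilon$ until
> $$\min_{v\in Q_{w^{k+1}}(x^{k+1})}\|\nu_j\nabla f(x^{k+1})+v\|_\infty<\tau.\tag{16}$$

The index $k$ counts the inner iterations of all stages together. We first estimate the length that remains after a nearly stationary iterate.

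**Lemma 3.1.** *Let $\|A\|<1$ and $\varepsilon_k=\varepsilon>0$, and let $\mu_k$ be nondecreasing with $\mu_k\to\infty$. Put $x^*=\lim x^k$. There is $C_0$, depending only on $A$, such that the following holds for all large $k$. If $\partial G_{w^k,\lambda_{k-1}}(x^k)$ contains a vector of norm at most $c\lambda_{k-1}$, then $(x^*,w^k)$ is a partial minimizer of (2), and*

$$\sum_{i\ge k}s_i\le C_0\lambda_{k-1}.$$

*Proof.* By Theorem 2.1 ii), the limit exists and $Ax^*=b$. For large $k$ we have $\theta_{k-1}=\varepsilon$, the weight $w=w^k$ is $\varepsilon$-compatible with both $x^k$ and $x^*$, and $Q_w(x^k)\subseteq Q_w(x^*)$. Lemma 2.4 i) provides $v\in Q_w(x^k)\cap\mathcal R$. Hence $(x^*,w)$ is a partial minimizer.

Next, $r_k\le C\|\nabla f(x^k)\|\le C\lambda_{k-1}$ and $s_k\le r_k+\sqrt n\lambda_k\le C\lambda_{k-1}$. Write $v=A^Tu$ with $\|u\|\le C$. By (5),

$$g_\varepsilon(x^k)-g_\varepsilon(x^*)=\langle v,x^k-x^*\rangle=\langle u,Ax^k-b\rangle\le C\lambda_{k-1}.$$

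Finally, $\sum_{i\ge k}\Delta_i=\lambda_k$. Apply (11) to the sequence started at $x^k$, and let $K\to\infty$. □

**Theorem 3.1.** *Let $L>L_f$, and run Algorithm 1 with any $\rho>1$.*

*i) For every $\tau>0$, each stage terminates. The sequence $\{x^k\}$ has length at most $C(\|x^0\|+\|b\|)$ and converges to a solution $x^*$ of $Ax=b$.*

*ii) There is $\tau_0>0$, depending only on $A$ and $L$, with the following property. If $\tau\le\tau_0$, then for all large $j$ the output $(z^j,u^j)$ of stage $j$ satisfies $\|z^j-x^*\|\le C/\nu_j$, and $(x^*,u^j)$ is a partial minimizer of (2).*

*iii) If $\tau\le\tau_0$, all but finitely many stages take at most $1+C\rho/\tau$ iterations, and $x^k\to x^*$ R-linearly in $k$.*

*Proof.* i) By Lemma 2.1 ii), there is $v\in Q_{w^{k+1}}(x^{k+1})$ with $\|\nabla f(x^{k+1})+\lambda_kv\|\le s_k$. The vector $\mu_k\lambda_kv$ lies in the same box. Indeed, either $\mu_k\lambda_k=1$, or $\mu_k\lambda_k<1$ and $w^{k+1}\circ x^{k+1}=0$.

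Hence the left side of (16) is at most $\nu_js_k$. In an infinite stage, (8) would give $s_k\to0$, so every stage terminates. Now apply Theorems 2.1 ii) and 2.2 ii).

ii) Take $\tau_0=c/\sqrt n$. In late stages $\lambda_k=1/\nu_j$, so (16) implies the hypothesis of Lemma 3.1 at $z^j$. The length remaining after $z^j$ is therefore at most $C_0/\nu_j$, and ii) follows.

iii) Every step of stage $j+1$ except the last violates (16), so it has length at least $\tau/(\rho\nu_j)$. For large $j$, there are at most $C_0\rho/\tau$ such steps. All iterates of that stage are within distance $C_0\nu_0^{-1}\rho^{-j}$ of $x^*$. These two facts give R-linear convergence. □

When the penalty grows slowly, the weights settle after finitely many steps, although the gap in (7) tends to zero. This holds even if some $|x_i^*|$ equals $\varepsilon$.

**Theorem 3.2.** *Let $L>L_f$ and $\varepsilon_k=\varepsilon>0$ in (6). Let $\mu_k$ be nondecreasing, with $\mu_k\to\infty$, $\mu_{k+1}/\mu_k\to1$ and $\sum_k1/\mu_k=\infty$. For example, one may take $\mu_k=(k+1)^\gamma$ with $0<\gamma\le1$. Put $x^*=\lim x^k$. Then:*

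*i) $\|x^k-x^*\|\le C/\mu_k$ for all large $k$;*

*ii) $w^k$ is eventually equal to some $w^*$, and $(x^*,w^*)$ is a partial minimizer of (2).*

*Proof.* i) Since $\sum s_k<\infty$ and $\sum\lambda_k=\infty$, infinitely many steps are short. Fix an integer $N_0>2C_0/c$. For large $k$, we have $\lambda_i\ge\lambda_{k-1}/2$ for $k\le i\le k+N_0$.

Suppose that $k$ is large and step $k-1$ is short. By Lemma 2.1 ii), Lemma 3.1 applies at $x^k$. So the steps $k,\dots,k+N_0-1$ cannot all be long. Moreover,

$$\|x^i-x^*\|\le C_0\lambda_{k-1}\le2C_0\lambda_i\qquad(k\le i\le k+N_0).$$

Repeating the argument from the next short step proves i).

ii) Put

$$a_k=\frac{f(x^k)}{\lambda_k^2}+\frac{g_\varepsilon(x^k)-g_\varepsilon(x^*)}{\lambda_k}.$$

Both terms are bounded, by i). Since $\lambda_{k+1}/\lambda_k\to1$, inequality (8) gives

$$a_{k+1}\le a_k-\sigma(s_k/\lambda_k)^2+o(1).$$

Suppose $s_k/\lambda_k\to0$ along a subsequence. Refine it so that $w^{k+1}=w$ and $d^k:=(x^{k+1}-x^*)/\lambda_k\to\bar d$. Define

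$$\ell_w(d)=\sum_{i\in S(x^*)}w_i\operatorname{sign}(x_i^*)d_i+\sum_{i\notin S(x^*)}w_i|d_i|.$$

For large $k$ in the subsequence, $g_\varepsilon(x^{k+1})-g_\varepsilon(x^*)=\lambda_k\ell_w(d^k)$ and $Q_w(x^{k+1})=\partial\ell_w(d^k)$. By Lemma 2.1 ii), the convex function $\frac12\|Ad\|^2+\ell_w(d)$ has a subgradient of norm at most $s_k/\lambda_k$ at $d^k$. So $\bar d$ minimizes this function. As $s_k/\lambda_k\to0$, the numbers $a_k$ tend to its minimum value along the subsequence.

There are at most $2^n$ such values. By Lemma 2.3 ii), $s_k/\lambda_k\to0$ along the whole sequence. By (7), $w^k$ is eventually constant, and Lemma 3.1 completes the proof. □

## 4 Examples

The following examples show that several of our assumptions and bounds cannot be improved. In both, $L=1$.

**Example 4.1 (the conditions on $L$ are sharp).** Let $m=n=1$ and $A>0$, so that $L_f=A^2$.

- Let $A=1$, $b=3/2$, $\mu_k=1$ and $\varepsilon_k=1+(-1)^k/(k+2)$. Then $y^k=3/2$, and $x^{k+1}$ alternates between $1/2$ and $3/2$.
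- Let $1<A^2<2$, $b=1/A$, $\mu_k=1$, $\varepsilon_k=1/2$ and $x^0=0$. Then $x^k$ alternates between $0$ and $1$.
- Let $A^2\ge2$ and $b=0$. Take any schedule allowed in Theorem 2.1 and $|x^0|>\sup_k(\theta_k+\lambda_k/2)$. Then $x^k=(1-A^2)^kx^0$ does not converge.

Hence Theorem 2.1 i) fails for every ratio $L/L_f\le1$, and Theorem 2.1 ii) fails for every ratio $L/L_f\le1/2$.

**Example 4.2 (motion along the kernel).** Let $A=(\frac12,\frac12)$ and $x^0=(\varepsilon/2,2\varepsilon)^T$, with $\varepsilon$ fixed.

First take a constant $\mu\ge1/\varepsilon$, so that $\lambda=1/\mu$, and let $b=Ax^0+\lambda$. By (6),

$$x^k=x^0+\tfrac{k\lambda}2(-1,1)^T\qquad(0\le k\le\mu\varepsilon).$$

So $r_0/\lambda=1$, and at least $\lfloor\mu\varepsilon\rfloor$ steps are longer than $\lambda/2$. The term $\mu\varepsilon$ in (12) is therefore necessary.

Next take $b=Ax^0$ and $\sum_k1/\mu_k<\varepsilon/4$. By (10), $\|x^*-x^0\|<\varepsilon/2$, so $0<x_1^*<\varepsilon<x_2^*$. The only compatible weight is $(1,0)^T$, and $x^*$ does not minimize $|x_1|$ on the line $Ax=b$. Thus the condition $\sum_k1/\mu_k=\infty$ cannot be dropped from Theorem 2.1 iii).

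## 5 Conclusions

For $L>L_f$, the iterative weighted thresholding method converges whenever $\mu_k$ has a limit in $(0,\infty]$ and $\varepsilon_k$ has a finite limit. If $\mu_k\to\infty$ or $\varepsilon_k\to0$, then $L>L_f/2$ is enough. Neither bound on $L$ can be lowered. For $L>L_f$, the variation inequality (11) gives a length bound that is uniform over all schedules with nondecreasing penalty and nonincreasing cutoff. It also gives R-linear convergence of the homotopy method with a fixed cutoff and a small inner tolerance.

These results concern convergence and stationarity, and they do not guarantee that the limit solves (1). It remains open for which matrices the constants can be bounded by a polynomial in $n$.
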